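# Stable False Convergence of the Restarted Davidson Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Davidson method with its usual diagonal preconditioner, in exact arithmetic, restarted from one Ritz vector when the basis reaches $m$ vectors. Crouzeix, Philippe, and Sadkane proved convergence to an eigenvalue for bounded, uniformly positive definite preconditioners. We show that neither genericity, nor a long restart cycle, nor diagonal dominance can replace definiteness. For every $m\ge2$ there is an open set of symmetric matrices and starting vectors on which the method never breaks down, yet the Ritz values converge linearly to a number that is not an eigenvalue. The diagonal and the limit can be prescribed, provided at least $m$ diagonal entries lie on each side of the limit and none equals it. For $m\ge4$ the matrix can also be arbitrarily close to its diagonal. With a suitably chosen starting vector, one negative eigenvalue of the preconditioner suffices for every $m$.

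**Key words.** Davidson method, restarting, indefinite preconditioner, false convergence, Jordan block, orthogonal polynomials

**AMS subject classification.** 65F15

## 1. Introduction.

The Davidson method [5] approximates the largest eigenvalue of a real symmetric matrix $A$, with diagonal $D$, by projection onto subspaces built from preconditioned residuals. With at most $m$ basis vectors it reads as follows.

```
Choose x ≠ 0;  V := span(x);
repeat
    Compute the largest Ritz pair (ρ, x) of A on V;
    t := (ρI − D)^(−1) (ρI − A) x;
    if dim V < m then V := V + span(t) else V := span(x, t);
```

Crouzeix, Philippe, and Sadkane [4, Theorem 2.1] proved that the Ritz values tend to an eigenvalue if the preconditioners are bounded and uniformly positive definite. This holds here once a Ritz value exceeds every diagonal entry. Aishima [1] developed their argument for the restarted Lanczos and Jacobi–Davidson methods, and rates for the Davidson method were studied by Ovtchinnikov [11] and Notay [9].

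Less is known about what happens without definiteness. The example in [4, §3.2.3] consists of one matrix of order five and one starting block whose Ritz pairs never move. It is also classical that $t=x$ when $A=D$, a defect that motivated the corrections in [10] and [12]. Exact stagnation of the Jacobi–Davidson method is examined in [14]. These failures rest on exact equalities. They leave open whether the method converges for almost every start, for sufficiently long cycles, or for generic matrices whose eigenvectors are near the canonical basis, which is the class recommended in [4, §6].

We answer these questions negatively. Let $D$ be diagonal, and let $\mu$ differ from all its diagonal entries.

- If at least $m$ entries lie on each side of $\mu$, there is a matrix $A$ with diagonal $D$ for which $\mu$ is not an eigenvalue but attracts the Ritz values from an open set of starts. This persists, with a nearby limit, under all small symmetric perturbations of $A$ (Theorem 5.2).
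- If in addition $m\ge4$, then $\|A-D\|$ can be arbitrarily small.
- If exactly one entry lies above $\mu$ and at least $m$ lie below, false convergence still occurs on an open set of matrices, from a start that depends on the matrix (Theorem 5.3).

We know of no earlier example in which false convergence of this method is stable under perturbation. In §2 we derive a limiting model of the iteration near a shift at which the preconditioned matrix has a Jordan block. Section 3 expresses the model by orthogonal polynomials, §4 constructs a trapping region for every $m$, and §5 produces the matrices. The comparison of Davidson subspaces with Krylov subspaces of the preconditioned matrix goes back to Morgan and Scott [8]; see [13] for the relation with conjugate gradients. Treating a restarted method as a map on spectral weights is the approach of Akaike [2] and Forsythe [6]. It also underlies the recent counterexamples to Forsythe's conjecture [3].

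**Notations and general assumptions.** Arithmetic is exact, and $s=m-1\ge1$ is the number of steps in a cycle. The Euclidean norm is $\|\cdot\|$, the Rayleigh quotient is $\rho(x)$, and $\mathcal P_j$ is the space of real polynomials of degree at most $j$, with $\mathcal P_{-1}=\{0\}$. We write $a\asymp b$ when $a/b$ stays between two positive constants.

A starting vector is *captured by* $\mu$ if the following hold:

- $\mu$ is an eigenvalue of neither $A$ nor $D$;
- every step is defined, adds an independent direction, and strictly increases the largest Ritz value, which is simple;
- the Ritz values converge R-linearly to $\mu$, and the unit Ritz vectors converge up to sign.

The residual norms then have a positive limit.

## 2. A criterion for false convergence.

Let $B=\mu I-A$ and $G=\mu I-D$ be nonsingular. The matrix $T=G^{-1}B$ is selfadjoint for the form $[x,y]=x^tBy$. We call $\mu$ a *defective shift* if $T$ has a real eigenvalue $\tau\ne1$ of algebraic multiplicity two and geometric multiplicity one.

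The generalized eigenspace $E'$ of $\tau$ and the complementary spectral subspace $E$ are orthogonal and nondegenerate for $[\cdot,\cdot]$. A unit eigenvector $e\in E'$ lies in the range of $T-\tau I$, so $[e,e]=0$. Choose $e^\circ\in E'$ with $[e^\circ,e^\circ]=0$ and $[e,e^\circ]=1/2$. Then $(T-\tau I)e^\circ=\alpha e$ with $\alpha\ne0$. Identify $z=(\delta,\zeta)\in E\times\mathbf R$ with $\delta+\zeta e^\circ$, and put

$$
L=\frac{(T-\tau I)|_E}{\tau(\tau-1)},\qquad f(z)=[\delta,\delta]+\zeta,\qquad S_\varepsilon z=(\varepsilon\delta,\varepsilon^2\zeta).
$$

For $x=e+S_\varepsilon z$ we have

$$
\mu-\rho(x)=\varepsilon^2f(z)/\|x\|^2. \tag{1}
$$

A *model* is a space $E$ with a nondegenerate symmetric form and a selfadjoint operator $L$. Its *cycle* from $z_0$ is defined for $0\le j<s$ by

$$
d_j=(L\delta_j,\,2f(z_j)),\qquad z_{j+1}=\operatorname{argmin}\{f(z):z\in z_0+\operatorname{span}(d_0,\dots,d_j)\}.
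$$

The cycle is *regular* if $L\delta_0,\dots,L\delta_{s-1}$ have a positive definite Gram matrix for $[\cdot,\cdot]$ and $f(z_0)>\dots>f(z_s)>0$. Regularity is an open condition, and a regular cycle depends continuously on $z_0$, the form, and $L$.

Cycles commute with $S_\varepsilon$, so they act on the *rays* $\{S_\varepsilon z:\varepsilon>0\}$ with $f(z)>0$. These rays have coordinates $\delta/\sqrt f$. A *trap* is a nonempty compact set $\mathcal K$ of rays from which two consecutive cycles are regular and end in the interior of $\mathcal K$. A trap remains a trap after a small change of the form and of $L$.

**THEOREM 2.1.** *Let $\mu$ be a defective shift of $A$ whose model has a trap. There are a nonempty open set $\mathcal X\subset\mathbf R^n$, a neighbourhood $\mathcal A$ of $A$ in the symmetric matrices, and a continuous function $\mu(\cdot)$ on $\mathcal A$ with $\mu(A)=\mu$, such that for each $\tilde A\in\mathcal A$ every vector of $\mathcal X$ is captured by $\mu(\tilde A)$.*

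*Proof.* Let $T(\rho)=(\rho I-D)^{-1}(\rho I-A)$, so that $T'(\mu)=G^{-1}(I-T)$. The $e^\circ$-coordinate of $T'(\mu)e$ is

$$
2[e,T'(\mu)e]=2(1-\tau)(Te)^te=2\tau(1-\tau). \tag{2}
$$

For $x=e+S_\varepsilon z$ with $z$ bounded, (1) gives

$$
T(\rho(x))x=\tau x+\varepsilon\tau(\tau-1)L\delta+\varepsilon^2\zeta\alpha e-\varepsilon^2f(z)T'(\mu)e+O(\varepsilon^3).
$$

Subtract the multiple $(\tau+O(\varepsilon^2))x$ that removes the $e$-coordinate. By (2), what remains is

$$
\tau(\tau-1)\,S_\varepsilon\big((L\delta,2f(z))+O(\varepsilon)\big). \tag{3}
$$

Let $z_0$ range over a compact set of states with regular cycles, and start the method at $x_0=e+S_\varepsilon z_0$. We claim that its Ritz vectors can be scaled as $x_j=e+S_\varepsilon z_j^\varepsilon$, with $z_j^\varepsilon\to z_j$ uniformly as $\varepsilon\to0$.

Suppose this holds up to $j<s$. By (3), the next subspace has a basis $x_0,S_\varepsilon d_0^\varepsilon,\dots,S_\varepsilon d_j^\varepsilon$ with $d_r^\varepsilon\to d_r$. In this basis the Euclidean Gram matrix tends to $\operatorname{diag}(1,0,\dots,0)$. The matrix of $\varepsilon^{-2}B$ tends to the symmetric matrix $H$ determined by

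$$
(1,a)H(1,a)^t=f\Big(z_0+\sum_r a_rd_r\Big).
$$

Its trailing block is positive definite, with Schur complement $f(z_{j+1})>0$. Thus $H$ is positive definite, and the largest Ritz vector maximizes $\|x\|^2/[x,x]$. The limiting generalized eigenproblem has just one nonzero eigenvalue. It is positive, and its eigenvector represents $z_{j+1}$. Continuity of simple eigenpairs proves the claim.

Consequently, for small $\varepsilon_0$, two cycles of the method map

$$
\mathcal N=\{e+S_\varepsilon z:\ f(z)=1,\ \text{the ray of }z\text{ is in }\mathcal K,\ 0<\varepsilon\le\varepsilon_0\} \tag{4}
$$

into itself, and multiply $\varepsilon$ by at most a fixed number less than one. By (1) and regularity, every vector of $\mathcal N$ is captured.

Finally, consider $(\rho,\tilde A)$ near $(\mu,A)$. Let $\Delta(\rho,\tilde A)$ be the discriminant of the preconditioned matrix restricted to its spectral subspace near $E'$. This function is smooth and vanishes at $(\mu,A)$. There, by (2),

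$$
\partial_\rho\Delta=4\alpha\cdot2\tau(1-\tau)\ne0.
$$

The implicit function theorem gives a smooth zero $\mu(\tilde A)$. The restriction remains nonscalar, so this zero is a defective shift. The vectors $e,e^\circ$ and the model vary continuously, and the preceding estimates are uniform near $A$. We may take for $\mathcal X$ a small ball around a point of $\mathcal N$ with $\varepsilon<\varepsilon_0$ whose ray is interior to $\mathcal K$. □

## 3. One cycle of the model.

Assume that $K=L-I$ is nonsingular. To a state $z=(\delta,\zeta)$ we attach a number and a linear functional on polynomials in $\lambda$:

$$
\omega=f(z)-[\delta,LK^{-1}\delta],\qquad \Lambda(g)=\omega g(0)+[\delta,L^2K^{-1}g(K)\delta].
$$

We shall use two conditions:

(a) $\Lambda(\lambda g^2)>0$ for every nonzero $g\in\mathcal P_{s-1}$;

(b) the form $\Lambda(g_1g_2)$ is nondegenerate on each of $\mathcal P_0,\dots,\mathcal P_{s-1}$.

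Under (a), for $0\le j\le s$ there is a unique $q_j\in\mathcal P_{j-1}$ such that $p_j=1-\lambda q_j$ satisfies $\Lambda(p_jg)=0$ for all $g\in\mathcal P_{j-1}$. Put

$$
\varphi_j=1-(\lambda+1)q_j=p_j+(p_j-1)/\lambda,
$$

and write $p=p_s$, $\varphi=\varphi_s$.

**LEMMA 3.1.** *Under* (a) *and* (b), *the cycle from $z$ is defined and ends at the state given by*

$$
\delta'=\varphi(K)\delta,\qquad \omega'=\omega+\Big[\delta,\Big((1-\varphi)\big(2\varphi+\tfrac{1+\varphi}{\lambda}\big)\Big)(K)\,\delta\Big]. \tag{5}
$$

*It is regular if $f>0$ at that state.*

*Proof.* Define the linear map

$$
X(g)=\big(g(K)L\delta,\ 2\Lambda(g)-2[\delta,g(K)L\delta]\big).
$$

Expansion gives $f(z-X(g))=f(z)-2\Lambda(g)+\Lambda(\lambda g^2)$. On $\mathcal P_{j-1}$ this has the unique minimizer $q_j$, with minimum $f(z)-\Lambda(q_j)$. Set $z_j=z-X(q_j)$, so that $\delta_j=\varphi_j(K)\delta$. Since $L^2K^{-1}-L=LK^{-1}$, half the second component of $X(\varphi_j)$ equals

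$$
\omega\varphi_j(0)+[\delta,LK^{-1}\varphi_j(K)\delta]=f(z)-\Lambda(q_j)=f(z_j).
$$

Thus $X(\varphi_j)=(L\delta_j,2f(z_j))$.

By (b), the nonzero polynomial $p_j$ cannot lie in $\mathcal P_{j-1}$. Hence $\varphi_j$ has degree exactly $j$, and $X(\varphi_0),\dots,X(\varphi_j)$ span $X(\mathcal P_j)$. By induction, the $z_j$ are the iterates of the cycle. Since $q_{j+1}\ne q_j$, the values of $f$ decrease strictly. The required Gram matrix is positive definite by (a).

Finally, $\Lambda(q_s)=\Lambda(\lambda q_s^2)$, so $f(z_s)=f(z)-[\delta'-\delta,\delta'-\delta]$. Substitution in the definition of $\omega'$ gives (5). □

Because $S_\varepsilon$ multiplies $\omega$ by $\varepsilon^2$, a ray on which $\omega>0$ may be normalized by $\omega=1$. We use this normalization throughout §4.

## 4. Construction of a trap.

### 4.1. The model.

One eigenvalue of $K$, at $5$, produces an attracting ray for $s=1$. The other $s-1$ steps will be used up by remote eigenvalues. Those with positive coefficient $\beta_j$ in (6) below are stable when real. The others are stabilized by splitting them into nearby complex conjugate pairs.

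Let $J=\{1,\dots,s-1\}$ and $\mathcal C\subset J$. We take an orthogonal sum $E=E_*\oplus E_0\oplus\dots\oplus E_{s-1}$ and put $n=\dim E+2$.

- On $E_*$, which has any fixed dimension and signature, $K=3I$.
- For $j\notin\mathcal C$, $E_j=\mathbf R$ with form $\delta_j^2$, and $K$ is multiplication by $\kappa_j=\lambda_j$. Here $\lambda_0=5$.
- For $j\in\mathcal C$, $E_j=\mathbf C$ with the real quadratic form $\operatorname{Re}\delta_j^2$, and $K$ is multiplication by $\kappa_j=\lambda_j+i\eta_j$.

For $j\in J$ we have $\lambda_j=c_j/h+O(1)$, where $h\downarrow0$. There are two configurations.

*Mixed.* The set $\mathcal C$ consists of the even indices in $J$. For $j\ge2$, put $c_j=1+j\sigma$ and $\lambda_j=c_j/h$, where $0<\sigma\le1/s$ is fixed in Lemma 4.3. If $s=2$, put $c_1=-1$ and $\lambda_1=-1/h$. If $s\ge3$, determine $\lambda_1$ by $\operatorname{tr}L=-n$, so that $c_1=-\sum_{j\ge2}c_j\dim_{\mathbf R}E_j$. In all cases $1\le|c_j|\le4s$.

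*Real.* Here $\mathcal C=\emptyset$, $c_j=j$, and $\lambda_j=j/h$ for $j\in J$.

Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange polynomials of the nodes $\lambda_j$, and put $\beta_j=\ell_j(0)$ and $a_j=\beta_j/(\lambda_j+1)$. Then $\beta_0=1+O(h)$, and for $j\in J$,

$$
\beta_j=-\frac{5h}{c_j\gamma_j}+O(h^2),\qquad \gamma_j=\prod_{r\in J\setminus\{j\}}\Big(1-\frac{c_j}{c_r}\Big). \tag{6}
$$

In the mixed configuration, $\beta_j<0$ exactly when $j\in\mathcal C$. We complete the definition by

$$
\chi=\frac6{35},\qquad \eta_j=\frac{4\sqrt\chi}{\lambda_j\gamma_j}\quad(j\in\mathcal C),\qquad \eta_j=0\quad(j\notin\mathcal C).
$$

Write $\xi_j=\operatorname{Re}\delta_j^2$, and introduce coordinates $y_j,v_j,u_j$ by

$$
\xi_j=2|a_j|\exp y_j\quad(j\in J\setminus\mathcal C),\qquad \delta_j^2=\frac{|\beta_j|}{v_j}\Big(1+\frac{iu_j}{\sqrt\chi}\Big)\quad(j\in\mathcal C).
$$

We consider families of states with $\omega=1$, $\delta_*=O(h)$, $\xi_0=5/9+O(h)$, and bounded $y_j$. Such a family is *heavy* if $\xi_j\asymp|\delta_j|^2\asymp h$ for all $j\in\mathcal C$, and *light* if $\xi_j\asymp|\delta_j|^2\asymp h^3$ for all $j\in\mathcal C$. In both cases $f=5/3+O(h)>0$. All estimates below are uniform when the constants in these definitions are fixed.

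### 4.2. The multipliers.

**LEMMA 4.1.** *For heavy or light states and small $h$, condition* (a) *holds, $\varphi(3)=O(h)$, and*

$$
\begin{aligned}
\varphi(\lambda_j)&=-(a_j/\xi_j)(1+O(h^2))-1/\lambda_j &&(j\notin\mathcal C),\\
\lambda_j\varphi(\kappa_j)&=v_j-1+u_j+i\sqrt\chi+O(h) &&(j\in\mathcal C,\ \text{heavy}),\\
\varphi(\kappa_j)&=-(a_j/\xi_j)(1+O(h)) &&(j\in\mathcal C,\ \text{light}).
\end{aligned}
$$

*Proof.* We have

$$
\Lambda(g)=g(0)+W_*g(3)+\sum_{j=0}^{s-1}\operatorname{Re}\big(W_jg(\kappa_j)\big),\qquad W_j=\frac{(\kappa_j+1)^2\delta_j^2}{\kappa_j}, \tag{7}
$$

with $W_*=O(h^2)$. Write $W_j=w_j(1+i\theta_j)$ with $w_j,\theta_j$ real. Then $\theta_j=O(1)$ and

$$
w_j=\frac{(\lambda_j+1)^2\xi_j}{\lambda_j}(1+O(h^2)).
$$

Thus $w_0=4+O(h)$, and $|w_j|\asymp h$ for $j\in J\setminus\mathcal C$. For $j\in\mathcal C$, we have $w_j\asymp1$ in heavy states and $w_j\asymp h^2$ in light states.

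The polynomials $c\mapsto\ell_r(c/h)$ have bounded coefficients, so $\ell_r(\kappa_j)=\ell_r(\lambda_j)+O(h^2)$. Also $\ell_r(3)=O(|\beta_r|)$.

To prove (a), let $g=\sum g_j\ell_j$ with $\max|g_j|=1$. The numbers $U_j=\kappa_jW_j$ satisfy $\operatorname{Re}U_j\asymp|U_j|$, and each has order $h$, $1$, or $1/h$. Therefore

$$
\Lambda(\lambda g^2)\ge\tfrac12\sum_j g_j^2\operatorname{Re}U_j-O(h^2)>0.
$$

Next write $p(\lambda_j)=-\pi_j\beta_j/w_j$ and $\Pi=1+\max_j|\pi_j|$. Interpolation gives

$$
p(\lambda)=(1-b\lambda)\prod_{j\in J}\Big(1-\frac\lambda{\lambda_j}\Big)+\sum_{j\in J}p(\lambda_j)\frac\lambda{\lambda_j}\ell_j(\lambda), \tag{8}
$$

where $b=O(1+|\pi_0|)$ is determined by $p(5)$. For $j\in J$ we have $p(\lambda_j)=O(\Pi/h)$. Hence $p(3)=O(\Pi)$, and the coefficients of $c\mapsto hp(c/h)$ are $O(\Pi)$. It follows, for $j\in J$, that $p'(\lambda_j)=O(\Pi)$ and

$$
p(\kappa_j)=p(\lambda_j)+i\eta_jp'(\lambda_j)+O(h^3\Pi),\qquad W_jp(\kappa_j)=O(h\Pi). \tag{9}
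$$

By (7), the equation $\Lambda(p\ell_j)=0$ now reads $\beta_j+\operatorname{Re}(W_jp(\kappa_j))=O(h^2\Pi|\beta_j|)$. Thus

$$
\pi_j=1-\theta_j\eta_jp'(\lambda_j)\frac{w_j}{\beta_j}+O(h^2\Pi),\qquad 0\le j<s. \tag{10}
$$

The middle term vanishes for $j\notin\mathcal C$ and is $O(h^2\Pi)$ in light states. In heavy states all the $p(\lambda_j)$ are $O(\Pi)$, so (8) gives $p'(\lambda_j)=b\gamma_j+O(h\Pi)$ for $j\in J$. Since $\pi_0=1+O(h^2\Pi)$, in either case $\Pi=O(1+h\Pi)$. Hence $\Pi=O(1)$.

We conclude that $p(5)=-1/4+O(h)$, $b=1/4+O(h)$, and $p(3)=1/4+O(h)$. Together with (9), (10), and $\varphi=p+(p-1)/\lambda$, this proves every assertion except the one for heavy complex nodes. For these,

$$
p(\kappa_j)=-\beta_j/w_j+(\theta_j+i)\eta_jp'(\lambda_j)+O(h^3).
$$

Up to errors $O(h)$, we have $-\lambda_j\beta_j/w_j=v_j$, $\theta_j=u_j/\sqrt\chi$, and $\lambda_j\eta_jp'(\lambda_j)=\sqrt\chi$. This gives the remaining formula. □

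### 4.3. Two consecutive cycles.

The complex components will follow the planar map

$$
F(v,u)=\Big(\frac{M^2-P}{v},\ u+\frac{2P(u+M)}{M^2-P}\Big),\qquad M=v-1,\quad P=\chi+u^2.
$$

It exchanges the two points $(1+M,-4M/7)$ with $M=\pm\sqrt{7/10}$, at which $P=2/5$. In the coordinates $(\log v,u)$, its Jacobians there are

$$
\frac13\begin{pmatrix}11+20M&80M/7\\-8(1+M)&-5\end{pmatrix}.
$$

Their product has trace $-2/3$ and determinant $23/63$. Its eigenvalues are nonreal, of modulus $\sqrt{23/63}<1$. The two points therefore have a compact neighbourhood $\mathcal U$, on which $v>0$ and $M^2>P$, with $F(\mathcal U)\subset\operatorname{int}\mathcal U$.

Fix a Euclidean norm on $E_*$, and consider the region

$$
\|\delta_*\|\le h,\qquad |\xi_0-\tfrac59|\le Ch,\qquad (v_j,u_j)\in\mathcal U\ \ (j\in\mathcal C),\qquad |y_j|\le R\ \ (j\in J\setminus\mathcal C). \tag{11}
$$

**LEMMA 4.2.** *There are $C,C'>0$ such that, for every $R>0$ and all sufficiently small $h$, the following holds on* (11). *One application of* (5), *followed by normalization, gives a light state with $y_j'=-y_j+O(h)$. A second gives a heavy state that satisfies the first two conditions of* (11) *strictly, has $(v_j'',u_j'')\in\operatorname{int}\mathcal U$, and has*

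$$
y_j''=y_j-\frac{8h\operatorname{sgn}\beta_j}{|c_j|}\sinh y_j+\Theta+O(h^2). \tag{12}
$$

*Here $\Theta$ is independent of $j$, and $|\Theta|\le C'h$.*

*Proof.* Let $O_0(h)$ denote a bound whose constant is independent of $C$ and $R$, although its range of validity in $h$ may depend on them. Let $\omega_1,\omega_2$ be the values produced by (5) in the two applications, before normalization.

The contribution of $E_j$ to $\omega'-\omega$ in (5) is at most an absolute constant times $|\delta_j|^2+|\varphi(\kappa_j)\delta_j|^2$. In the first application, Lemma 4.1 makes this $O_0(h)$ for $j\in\mathcal C$ and $O(h^2)$ for $j\in J\setminus\mathcal C$. The contribution of $E_*$ is $O(h^2)$. Evaluating that of $E_0$, we obtain

$$
\omega_1=Q(\xi_0)+O_0(h),\qquad \xi_0'=\Gamma(\xi_0)+O_0(h), \tag{13}
$$

where

$$
Q(\xi)=\frac{13}{25}-\frac{11}{180\xi}-\frac{36\xi}{125},\qquad \Gamma(\xi)=\frac{\xi}{Q(\xi)}\Big(\frac1{6\xi}+\frac15\Big)^2.
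$$

At $\xi=5/9$, direct calculation gives $Q=1/4$, $\Gamma=5/9$, and $d\Gamma/d\xi=0$.

For $j\in\mathcal C$, drop the index on $v_j,u_j$ and put

$$
Z=\frac{(M+u+i\sqrt\chi)^2(1+iu/\sqrt\chi)}{v}=\frac{M^2-P}{v}+i\,\frac{u(M^2+P)+2MP}{v\sqrt\chi}.
$$

Lemma 4.1 gives $(\delta_j')^2=4|\beta_j|\lambda_j^{-2}(Z+O(h))$, and $\operatorname{Re}Z$ is bounded below by a positive constant on $\mathcal U$. It also gives $\delta_*'=O(h^2)$ and, for $j\in J\setminus\mathcal C$,

$$
y_j'=-y_j+\frac{4h\operatorname{sgn}\beta_j}{|c_j|}\exp y_j-\log(4\omega_1)+O(h^2). \tag{14}
$$

The new state is therefore light.

In the second application, the square of a complex component becomes, before normalization,

$$
\tfrac14|\beta_j|\big(Z/(\operatorname{Re}Z)^2+O(h)\big).
$$

This is $O_0(h)$, so (13) and (14) hold for the second application as well. Normalizing by $\omega_2=1/4+O(h)$ yields $(v'',u'')=F(v,u)+O(h)$, which lies in $\operatorname{int}\mathcal U$. Also $\delta_*''=O(h^2)$.

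Since $\Gamma(5/9+O(h))=5/9+O(h^2)$, both $\xi_0'$ and $\xi_0''$ equal $5/9+O_0(h)$. Choose $C$ larger than the constants in these bounds. Then $\Theta=\log(\omega_1/\omega_2)$ is bounded by $C'h$, with $C'$ independent of $R$. Applying (14) twice gives (12). □

### 4.4. Absence of breakdown.

Put $R_1=1+\log(4s)$.

**LEMMA 4.3.** *In the mixed configuration there is a choice of $\sigma$, depending only on $s$, such that* (b) *holds for small $h$ in all heavy or light states with $|y_j-y_r|\le R_1+1$ for all odd $j,r\in J$.*

*Proof.* Use the variable $h\lambda$. By (7), $\Lambda$ is a weighted sum of evaluations at the groups of points

$$
\{0,5h,3h\},\qquad \{h\lambda_j\}\ \ (j\text{ odd}),\qquad \{h\kappa_j,h\bar\kappa_j\}\ \ (j\in\mathcal C).
$$

A conjugate pair carries the weights $W_j/2$ and $\overline W_j/2$. By the Cauchy–Binet formula, the Gram determinant on $\mathcal P_{d-1}$, for $d\le s$, is a sum over sets of $d$ points. Each term is the product of their weights times their squared Vandermonde determinant.

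Different groups stay apart as $h\to0$. The exponent of $h$ in a term is thus the sum of the following costs.

| Point chosen | Cost |
|---|---|
| First of $0,5h$ | $0$ |
| Second of $0,5h$ | $2$ |
| $h\lambda_j$, $j$ odd | $1$ |
| First of a conjugate pair | $0$ if heavy, $2$ if light |
| Second of a conjugate pair | at least $4$ |
| $3h$, together with $0$ or $5h$ | at least $4$ |
| $3h$, without $0$ and $5h$ | at least $2$ |

In the last case, replacing $3h$ by $0$ lowers the cost. The first four rows offer $s+1$ choices of cost at most two, so the leading terms use the $d$ cheapest of these. To leading order, summing over conjugates replaces each pair by the positive weight $w_j$ at $c_j$. The only negative weight is then $w_1$.

All leading terms contain the same number $k$ of odd indices. If they contain none or all of the odd indices, they have the same sign, and the determinant is nonzero.

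Otherwise they contain all choices of cost zero and none of cost two. Let $\nu$ be the number of odd indices $j\ge3$ in $J$, and let $\nu'=|\mathcal C|$. Then $1\le k\le\nu\le\nu'$ and $\nu+\nu'=s-2$. Apart from a common positive factor, and a factor $1+o(1)$ in each term, the leading sum is

$$
\sum_{S}\ \prod_{j\in S}\Omega_j\prod_{\substack{j,r\in S\\j<r}}(c_j-c_r)^2,
$$

where $S$ runs over the sets of $k$ odd indices, and

$$
\Omega_j=w_jc_j^2\prod_{r\in\mathcal C}(c_j-c_r)^2\quad\text{(heavy)},\qquad \Omega_j=w_jc_j^2\quad\text{(light)}.
$$

For odd $j$, $|w_j|=2|\beta_j|\exp(y_j)(1+O(h))$. Moreover $|\gamma_1|\asymp1$ and $|\gamma_j|\asymp\sigma^{s-3}$ for $j\ge2$. Hence, for odd $j\ge3$ and small $h$,

$$
|\Omega_j/\Omega_1|\asymp\sigma^\vartheta,\qquad \vartheta=\nu'-\nu+1\quad\text{(heavy)},\qquad \vartheta=1-\nu-\nu'\quad\text{(light)},
$$

with constants depending only on $s$.

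The terms with $1\notin S$ are positive, and the others are negative. The absolute ratio of these two partial sums has order $\sigma^{\vartheta+2(k-1)}$. The exponent is at least $1$ in heavy states and at most $-1$ in light states. For sufficiently small $\sigma$, one partial sum is more than twice the other in modulus, so cancellation is impossible. □

**PROPOSITION 4.4.** *With this $\sigma$, the mixed model has a trap for all sufficiently small $h$.*

*Proof.* Take $C,C'$ from Lemma 4.2, and choose $R$ with $(2/s)\sinh R>C'+1$. Let $\mathcal K$ be the nonempty compact set defined by (11) and $|y_j-y_r|\le R_1$ for odd $j,r$. By Lemmas 3.1 and 4.1–4.3, two cycles from $\mathcal K$ are regular. Only the conditions on the $y_j$ remain to be checked.

For odd $j$ we have $\beta_j>0$. For small $h$, the function $y\mapsto y-8h\sinh(y)/|c_j|$ is increasing on $[-R,R]$. Thus (12) and the choice of $R$ give $|y_j''|<R$.

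The difference $y_j-y_r$ changes by

$$
-8h\Big(\frac{\sinh y_j}{|c_j|}-\frac{\sinh y_r}{|c_r|}\Big)+O(h^2).
$$

If $d=y_j-y_r<R_1-1/2$, it remains below $R_1$. Otherwise $d>\log(4s)$. The addition formula gives $\sinh y_j>\exp(d)\sinh y_r$ for $y_r\ge0$, and $\sinh y_j>\exp(-d)\sinh y_r$ for $y_r<0$. The expression in parentheses is therefore positive. By compactness it has a positive lower bound independent of $h$, so the difference decreases strictly. □

## 5. Matrices with a prescribed diagonal.

It remains to realize the models with a preconditioner formed from the actual diagonal of the matrix.

**LEMMA 5.1.** *Let $E$ carry a nondegenerate symmetric form $\langle\cdot,\cdot\rangle$ and a selfadjoint operator $Y_E$ of trace $-2$. Suppose that $E=E_+\oplus E_-$ is an orthogonal splitting into positive and negative definite subspaces, and that the compression of $Y_E$ to $E_+$ has trace $t_+\ne-1$. Let $G$ be a nonsingular diagonal matrix with $1+\dim E_+$ positive and $1+\dim E_-$ negative entries.*

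*Then $\mathbf R^n$, with the form $x^tGy$, can be identified with an orthogonal sum $E'\oplus E$ carrying an operator $Y=Y'\oplus Y_E$ such that $Y'$ is a Jordan block of order two with eigenvalue $1$, and $GY$ is symmetric with zero diagonal.*

*Proof.* Give $E'=\mathbf R^2$ the quadratic form $x_1x_2$ and the selfadjoint operator

$$
Y'=\begin{pmatrix}1&-2(1+t_+)\\0&1\end{pmatrix}.
$$

The vectors $(1,\pm1)$ are orthogonal, with squares $\pm1$, and the compression of $Y'$ to the first is $-t_+$. Since $\operatorname{tr}Y=0$, the compressions of $Y$ to both definite spaces $\mathbf R(1,\pm1)\oplus E_\pm$ have trace zero.

A symmetric operator of trace zero on a Euclidean space has zero diagonal in some orthonormal basis: choose a unit vector on which its quadratic form vanishes, and repeat on the orthogonal complement. Choose such bases in the two spaces, then order and scale the vectors so that their Gram matrix is $G$. □

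Apply the lemma with $G=\mu I-D$. For $\tau\ne0,1$, put

$$
A=D+(1-\tau)GY,\qquad\text{so that}\qquad T=I+(\tau-1)Y. \tag{15}
$$

This symmetric matrix has diagonal $D$. If $T$ and $Y_E-I$ are nonsingular, then $\mu$ is a defective shift. Its model has the form $\langle\cdot,T\cdot\rangle$ and the operator $(Y_E-I)/\tau$.

**THEOREM 5.2.** *Let $m\ge2$. Let the real diagonal matrix $D$ have at least $m$ diagonal entries on each side of $\mu$, and none equal to $\mu$. There are a symmetric matrix $A$ with diagonal $D$ and a nonempty open set of starting vectors captured by $\mu$. For every symmetric $\tilde A$ sufficiently close to $A$, the same vectors are captured by a number close to $\mu$. If $m\ge4$, then $\|A-D\|$ can be made arbitrarily small.*

*Proof.* We use the mixed model with $n$ equal to the order of $D$. By Theorem 2.1 and Proposition 4.4, it suffices to realize this model or one sufficiently close to it.

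Suppose first that $m\ge4$. Take $\langle\cdot,\cdot\rangle=[\cdot,\cdot]$ and $Y_E=I+L$. Since $\operatorname{tr}L=-n$, we have $\operatorname{tr}Y_E=-2$. The spaces $E',E_0,\dots,E_{s-1}$ together have $m$ positive and $\lfloor m/2\rfloor$ negative squares, so the signature of $E_*$ can be chosen to match that of $G$.

In $E_2=\mathbf C$, a vector with $\delta_2^2=1+i\theta$ has square $1$, and the compression of $Y_E$ to it is $2+\lambda_2-\theta\eta_2$. By varying $\theta$ we ensure that $t_+\ne-1$. Lemma 5.1 now gives a matrix $Y$ independent of $\tau$. As $\tau\to1$, the matrix (15) tends to $D$, and its model $([\cdot,T\cdot],L/\tau)$ tends to the mixed model. It therefore has a trap for every $\tau\ne1$ sufficiently close to $1$.

For $m=2,3$, put instead

$$
\tau=-\frac n{\operatorname{tr}L},\qquad Y_E=I+\tau L,\qquad T_E=\tau I+\tau(\tau-1)L,\qquad \langle\cdot,\cdot\rangle=[\cdot,T_E^{-1}\cdot]. \tag{16}
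$$

Again $\operatorname{tr}Y_E=-2$. For $m=2$ we have $\tau<0$, and all eigenvalues of $T_E$ are positive. For $m=3$ we have $\tau=nh+O(h^2)$, and $T_E$ acts by negative scalars on $E_*$ and $E_0$ and by a positive scalar on $E_1$. The spaces $E',E_0,\dots,E_{s-1}$ have at most $m$ squares of either sign, so $E_*$ can again be chosen to match $G$.

Take $E_\pm$ invariant under $L$. The equality $t_+=-1$ is equivalent to

$$
(1+\dim E_+)\operatorname{tr}(L|_{E_-})=(1+\dim E_-)\operatorname{tr}(L|_{E_+}).
$$

If it holds, change the eigenvalue of $L$ on $E_0$ slightly. This destroys the equality and preserves the trap. Then (15) and (16) realize the model exactly. □

If the diagonal entries are distinct and $m\ge4$, the eigenvector matrix of $A$ can thus be arbitrarily close to the identity. The next result shows that the definiteness assumption cannot be relaxed even by one negative eigenvalue.

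**THEOREM 5.3.** *Let $m\ge2$. Let the real diagonal matrix $D$ have exactly one diagonal entry above $\mu$, at least $m$ below, and none equal to $\mu$. There is a symmetric matrix $A$ with diagonal $D$ for which some starting vector is captured by $\mu$. Every sufficiently close symmetric matrix has a starting vector captured by a number close to $\mu$. Along these iterations, each preconditioner has exactly one negative eigenvalue, and the preconditioners and their inverses are uniformly bounded.*

*Proof.* Use the real configuration, with $E_*$ positive definite. In (16), $\tau<0$ and $T_E$ has positive eigenvalues. Hence $E_+=E$ and $t_+=-2$, so (15) realizes the model. The weights in (7) are nonnegative and at least $s+1$ are positive, so (b) holds. Two cycles from the region $\mathcal K$ defined by (11) are therefore regular.

Choose $R$ as in Proposition 4.4. By Lemma 4.2, two cycles return $\delta_*$, $\xi_0$, and the $y_j$ with $\beta_j>0$ strictly inside their bounds. Call the remaining $y_j$ *exit coordinates*. For these, (12) shows that $y_j=\pm R$ implies $\pm y_j''>R$.

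By the proof of Theorem 2.1, these strict inequalities also hold for two cycles of the actual method on the set $\mathcal N$ of (4), when $\varepsilon_0$ is small and the matrix is near $A$. The scale $\varepsilon$ again contracts by a fixed factor. It suffices to find an orbit that stays in $\mathcal N$. If there are no exit coordinates, every orbit does.

Otherwise, let $\Psi$ consist of two cycles followed by resetting each exit coordinate to the nearest point of $[-R,R]$. The other coordinates, the signs of the $\delta_j$, and $\varepsilon$ are kept. Then $\Psi:\mathcal N\to\mathcal N$ is continuous and maps each exit face $y_j=\pm R$ into itself.

Fix all initial data except the exit coordinates, which range over a cube. The Poincaré–Miranda theorem [7] says that a continuous map from $[-R,R]^d$ to $\mathbf R^d$ has a zero if, for each $j$, its $j$th component is nonpositive on $y_j=-R$ and nonnegative on $y_j=R$. Thus, for every $k$, some initial point has all exit coordinates zero after $k$ applications of $\Psi$. Its orbit has met no exit face, so no resetting has occurred.

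The sets of points of the cube whose actual orbits stay in $\mathcal N$ for $k$ double cycles are therefore nonempty. They are also compact and nested, and any point of their intersection is captured. For small $\varepsilon_0$, its Ritz values lie in a compact interval strictly between the two largest diagonal entries. This proves the last assertion. □

**Example 5.4.** Let $m=2$ and

$$
A=\begin{pmatrix}8&3&3\\3&-1&3\\3&3&-1\end{pmatrix},
$$

whose eigenvalues are $-4$ and $5\pm3\sqrt3$. At $\mu=0$, the matrix $T=D^{-1}A$ has the defective eigenvalue $-1/2$, with eigenvector $(-1,2,2)^t$. Its other eigenvalue is $4$, with eigenvector $(0,1,-1)^t$, on which $B$ is positive. Hence $L=6$, which is the model of §4 with $s=1$.

The attracting ray $\xi_0=5/9$ has $[\delta,\delta]/f=1/3$. The vectors $(-1-2\varepsilon^2,\ 2+\varepsilon,\ 2-\varepsilon)^t$ have this ratio in the limit $\varepsilon\to0$. For every sufficiently small $\varepsilon>0$, such a vector has a neighbourhood from which the Ritz values increase to $0$ while the residual norms tend to $\sqrt2$.

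**Remark.** Along a captured iteration, the angle between consecutive Ritz vectors tends to zero. The newest orthonormal basis vector is orthogonal to the previous Ritz vector, so its coefficient in the next one also tends to zero. A stopping test based on this coefficient (see [5] and [4, §3.1]), or on the change in the Ritz value, therefore accepts the false limit at every tolerance. A sufficiently strict residual test rejects it.

## 6. Conclusion.

Without definiteness, the convergence theorem of [4] has no counterpart for almost all matrices and starts, whatever the basis size. For $m\ge4$ this remains true arbitrarily close to diagonal matrices. The initialization of [4, §3.2.1], which places the first Ritz value above the diagonal, excludes the phenomenon.

The matrices constructed here depend on $m$, and we give no lower bound on the size of the open sets. Theorem 5.3 does not assert an open set of starts. Thick restarting, the corrections of [10] and [12], and rounding errors are not covered.
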